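# Which Returns to Data Are Statistical Laws? A Characterization under Quadratic and Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions of the sample size and the set of covariates can be the value of data in Bayesian prediction. The covariate distribution is known. The characterizations hold on any finite range of sample sizes, up to arbitrarily small error.

Under quadratic loss, with a known population mean and independent sources of covariates, there is exactly one restriction: the value splits into nonnegative shares, one per source, that never fall as observations or sources are added. Every such function arises in a linear regression with Gaussian regressors and noise, given a suitable sparse prior, many regressors, large noise and a suitable equally spaced grid of sample sizes. Gains from pooling sources are therefore a law in this setting, while diminishing returns to observations are not.

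Under logarithmic loss, averaged over the first $n$ predictions, there is again exactly one restriction: the gain from additional covariates is nonnegative and never falls with $n$. This holds for correlated covariates. Independence adds supermodularity, which completes the list for symmetric sources. For four or more asymmetric independent sources, no finite list of linear inequalities is complete.

## 1 Introduction

Arguments about data and market power rest on the shape of a production function. If returns to observations diminish, an incumbent's lead matters less over time. If datasets are worth more together than apart, markets tend to concentrate. If richer features substitute for more users, a small entrant can catch up.

Colla Rizzi (2025) derives this function in a Bayesian linear regression with a Gaussian prior. He finds decreasing returns to observations and increasing returns to covariates. He also finds that the two inputs turn from complements into substitutes as the dataset grows. He interprets these patterns as consequences of statistical laws.

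A regulator, however, rarely knows a firm's prior or its regression function. She needs to know which properties hold in every prediction problem, and whether that list is complete. This paper answers both questions for the two standard losses. We allow any prior and any relationship between outcomes and covariates, and we take the covariate distribution as known. The converses below hold on finite ranges of sample sizes, up to arbitrarily small error.

1. **Under quadratic loss, the only law is a monotone division of value.** Suppose that the population mean is known and the sources of covariates are independent. Each source can then be assigned a share of the value that never falls as the dataset grows. Conversely, every function with such shares is a value of data (Theorem 1). If sources may be correlated, every nondecreasing function is one.

2. **None of the three curvature properties is a law, even in linear regression.** Keep the regressors and the noise Gaussian, and allow many regressors per source and a large noise variance. A sparse prior can then produce any prescribed second differences along an equally spaced grid of sample sizes (Corollary 2).

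3. **Under logarithmic loss, the only law is that scale and scope are complements.** Consider a firm that predicts the outcomes of $n$ users in turn and learns as it goes. Its gain per user from additional covariates is nonnegative and nondecreasing in $n$, whatever the correlation among covariates. Every function with this property arises (Theorem 2).

We develop two applications:

- **Data brokers.** Under the assumptions of the first result, pooling never destroys value, and the proceeds can be divided so that no group of brokers gains by leaving.
- **Demand for data.** If revenue is the cumulative logarithmic score, making covariates more expensive never raises a firm's demand for observations.

Section 2 reviews the literature. Sections 3 and 4 treat the two losses, Section 5 gives the applications, and Section 6 concludes. The Appendix proves the theorems.

## 2 Relevant Literature

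**The Value of Data.** Bajari et al. (2019), Carballa Smichowski et al. (2022) and Schaefer and Sapi (2023) estimate returns to observations and to covariates. Colla Rizzi (2025) and Dasaratha, Ortner and Zhu (2025) derive such returns in linear models. Information can have increasing returns (Radner and Stiglitz, 1984), and sparse regression can exhibit an abrupt transition from no learning to full learning (Reeves, Xu and Zadik, 2019). These results exhibit particular shapes. We characterize the whole set of shapes, jointly in both inputs.

**Information and Cooperative Games.** At a fixed sample size, the condition in Theorem 1 is the population monotonic allocation scheme of Sprumont (1990). Our use of level sets follows his decomposition into simple games with veto players. Slikker, Norde and Tijs (2003) obtain the same class of games when several decision-makers share information and add up their payoffs. Here there is a single prediction task, so the additive structure has to be derived, and the sample size varies.

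For a known regression function, the decomposition we use is due to Hoeffding (1948), and Owen (2014) splits its terms equally among variables. Conitzer (2009) shows that the posterior probabilities of coalitions with dependent signals are essentially unrestricted. Börgers, Hernando-Veciana and Krähmer (2013) and Chen and Waggoner (2016) study complements and substitutes among given signals. Supermodularity of mutual information in independent signals is classical. The comparison across sample sizes and the converses are our contribution.

**Information Theory.** Our constructions use the secret-sharing schemes of Shamir (1979) and of Ito, Saito and Nishizeki (1987), together with the decoding threshold for orthogonal signals (Gallager, 1968). The averaging step in Theorem 2 is in the spirit of Han (1978). Scoring a learner along its sequence of predictions follows Dawid (1984).

## 3 A General Model of Prediction

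### 3.1 Setup

**Data-Generating Process.** There is a set $J=\{1,\dots,Z\}$ of *sources*. Source $j$ records a covariate $x_{ij}$ on individual $i$. A covariate may be a vector, such as the attributes held by one broker. A *prediction problem* consists of:

1. an unknown parameter $\theta$ with an arbitrary prior;
2. i.i.d. covariates $x_i=(x_{i1},\dots,x_{iZ})$, independent of $\theta$;
3. outcomes $y_i$ that, given $\theta$ and the covariates, are drawn independently from a law $P(\cdot\mid\theta,x_i)$.

All variables take values in standard Borel spaces. The sources are *independent* if $x_{i1},\dots,x_{iZ}$ are mutually independent.

A *Gaussian regression* is the special case
$$y_i=\beta'z_i+\sigma e_i,$$
where $e_i$ and the coordinates of $z_i$ are independent standard normals and each source records some coordinates of $z_i$. The prior on $\beta$ is any distribution with a finite second moment. Sources that record disjoint coordinates are independent.

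**Learning.** A decision-maker with $n$ observations and sources $S\subseteq J$ holds the dataset $D(n,S)=(y_i,x_{iS})_{i=1}^n$. She also sees $x_{0S}$ for a target individual $0$.

**Prediction Problem.** In this section outcomes are real, $\mathbb E[y_i^2]<\infty$, and loss is quadratic. The population mean is known and normalized to zero, so that $\mathbb E[y_i\mid\theta]=0$. We call such problems *centered*. Every Gaussian regression is centered.

**Definition 1 (Value of Data).** The value of data is the reduction in mean squared error,
$$V(n,S)=\mathbb E[y_0^2]-\mathbb E[(y_0-\hat y)^2]=\mathbb E[\hat y^2],\qquad \hat y=\mathbb E[y_0\mid D(n,S),x_{0S}].$$

Fix a horizon $N$. Order $\mathcal P=\{1,\dots,N\}\times 2^J$ by sample size and set inclusion. A *surface* is a function $v:\mathcal P\to\mathbb R$ with $v(n,\emptyset)=0$. It is *symmetric* if it depends on $S$ only through $k=|S|$, in which case we write $v(n,k)$.

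**Definition 2 (Monotone Allocation).** A surface $v$ has a *monotone allocation* if
$$v(n,S)=\sum_{j\in S}b_j(n,S),$$
where each $b_j:\mathcal P\to[0,\infty)$ is nondecreasing and vanishes when $j\notin S$.

This condition can be checked by a linear program.

### 3.2 The Value of Data

**Theorem 1 (Quadratic Loss).** *For a surface $v$, the following are equivalent.*

*(a) $v$ has a monotone allocation.*

*(b) For every $\varepsilon>0$, some centered problem with independent sources satisfies $|V(n,S)-v(n,S)|\le\varepsilon$ on $\mathcal P$.*

*(c) For every $\varepsilon>0$, there are a Gaussian regression with independent sources and positive integers $n_0,d$ such that $|V(n_0+td,S)-v(t,S)|\le\varepsilon$ for all $(t,S)\in\mathcal P$.*

*If independence is dropped from (b) and (c), each is equivalent to $v$ being nondecreasing.*

The regression function splits into orthogonal pieces, each involving a particular set of sources. More data can only improve the estimate of each piece, and this yields (a).

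The converse rests on a lever. A large coefficient is hidden among many regressors, and the sample is almost large enough to locate it. Small coefficients held by other sources carry clues to its location. They explain a negligible part of the variance, yet they determine which datasets find the large coefficient.

The regressions constructed for (c) have many regressors per source and a large noise variance. Their sample sizes lie in a window that is narrow relative to $n_0$. Statement (b) covers the sample sizes $1,\dots,N$ themselves, using non-Gaussian noise.

**Corollary 1 (Average Returns to Scope).** *A symmetric surface satisfies (a) if and only if $v(n,k)/k$ is nonnegative and nondecreasing in $n$ and in $k\ge1$.*

*Proof.* For sufficiency, divide the value equally. For necessity, nonnegativity and monotonicity in $n$ are immediate. If $|S|=k+1$, then
$$(k+1)\,v(n,k)=\sum_{l\in S}\sum_{j\in S\setminus l}b_j(n,S\setminus l)\le k\sum_{j\in S}b_j(n,S)=k\,v(n,k+1).\qquad\square$$

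Economies of scope are thus a law for average returns. Marginal returns behave differently.

**Corollary 2 (Curvature Is Unrestricted).** *For every function $\varphi$ on $\{1,\dots,N\}\times\{1,\dots,Z\}$, some symmetric surface satisfying (a)–(c) differs from $\varphi$ on that set by an affine function of $(n,k)$. It therefore has the same second differences in $n$, in $k$, and across the two.*

*Proof.* Let $|\varphi|\le B$ and $a=2B(N+Z)$. For $k\ge1$, put $v(n,k)=\varphi(n,k)+2Bn-a+ck$. This is nondecreasing in $n$. For $1\le k<Z$,
$$k\,v(n,k+1)-(k+1)\,v(n,k)\ge a-2Bn-(2k+1)B\ge0.$$
Choose $c$ large enough that $v\ge 0$, and apply Corollary 1. $\square$

Linearity, Gaussian regressors and Gaussian noise therefore imply none of the three curvature properties found by Colla Rizzi (2025). Those properties depend on the prior.

## 4 Logarithmic Loss

### 4.1 Prediction Problem

The decision-maker now serves individuals $1,2,\dots$ in turn. She sees an individual's covariates, announces a distribution for the outcome, and then observes the outcome. Outcomes may be arbitrary objects, such as texts. The whole recorded outcome is scored by its log-likelihood.

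Write $I$ for mutual information and $y_{1:n}=(y_1,\dots,y_n)$. We assume $I(y_1;x_1\mid\theta)<\infty$, which makes all values below finite. No centering is needed.

After $t$ observations, the expected gain from sources $S$ over a predictor who sees only past outcomes is
$$W(t,S)=I(y_{t+1};x_{1:t+1,S}\mid y_{1:t}).$$

**Definition 3 (Value per User).** The value per user of sources $S$ to a firm with $n$ users is
$$\overline W(n,S)=\frac1n\sum_{t=0}^{n-1}W(t,S)=\frac1n\,I(y_{1:n};x_{1:n,S}).\tag{4.1}$$

The second equality follows from the chain rule, because the covariates of later users are independent of all earlier data. We call a surface *attainable* if it is a limit of functions $\overline W$ on $\mathcal P$.

### 4.2 The Joint Value of Data

**Theorem 2 (Logarithmic Loss).**

*(i) With arbitrary dependence among sources, a surface $w$ is attainable if and only if, for all $S\subseteq S'$,*
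$$w(n,S')-w(n,S)\quad\text{is nonnegative and nondecreasing in }n.\tag{4.2}$$

*(ii) With independent sources, $\overline W(n,\cdot)$ is also supermodular: the gain $\overline W(n,S\cup j)-\overline W(n,S)$ is nondecreasing in $S\not\ni j$. A symmetric surface is attainable with independent sources if and only if $w(n,k)-w(n,k-1)$ is nonnegative and nondecreasing in $n$ and $k$.*

By (4.2), the current gain from a covariate is never below the average of its past gains. The current gain can fall, as when a covariate speeds up a discovery that would have been made anyway. It cannot fall far enough to make a larger firm value that covariate less per user.

The converse concerns the gain from covariates. It does not also prescribe the loss of the predictor who sees only outcomes.

Theorem 2 leaves one case without a converse. That case has no finite linear description.

**Proposition 1.** *For $Z\ge4$, the set of surfaces attainable with independent sources is not defined by finitely many linear inequalities.*

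### 4.3 Comparing the Two Losses

The contrast is visible in the limit formula of Colla Rizzi (2025, Theorem 3). With unit variance, scaled sample size $n$ and a fraction $s<1$ of the covariates observed,
$$V=\frac{n+1-\sqrt\Delta}{2},\qquad \Delta=(n+1)^2-4ns.$$
Differentiation gives
$$\frac{\partial^2V}{\partial n\,\partial s}=\frac{n+1-2ns}{\Delta^{3/2}},\qquad \frac{\partial^2}{\partial n\,\partial s}\Big[-\tfrac12\ln(1-V)\Big]=\frac{n+1}{2\Delta^{3/2}}.$$
The first expression is negative when $n(2s-1)>1$, while the second is always positive. The region of substitution disappears when accuracy is measured by the logarithm of the residual variance.

## 5 Applications

### 5.1 Data Brokers

Suppose that each source is a broker and that a coalition $S$ earns $V(n,S)$.

**Corollary 3.** *In every centered problem with independent sources, and at every sample size:*

1. *$V(n,S\cup S')\ge V(n,S)+V(n,S')$ for disjoint $S$ and $S'$;*
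2. *the core is nonempty, and core payments can be chosen to be nondecreasing in $n$;*
3. *the marginal contributions $V(n,J)-V(n,J\setminus j)$ sum to at least $V(n,J)$.*

*Proof.* Appendix A.2 gives a monotone allocation for all $n$ at once. For $S\subseteq T$, it satisfies $\sum_{j\in S}b_j(n,T)\ge V(n,S)$. Taking $T=S\cup S'$ gives the first claim. Taking $T=J$ shows that the payments $b_j(n,J)$ lie in the core. Taking also $S=J\setminus j$ gives $V(n,J)-V(n,J\setminus j)\ge b_j(n,J)$, and we sum over $j$. $\square$

An aggregator that must pay every broker its full marginal contribution therefore cannot make a positive profit.

Monotone allocations also link markets of different sizes. With three brokers and $n'\ge n$,
$$V(n',\{1,2,3\})-V(n',\{2,3\})\ \ge\ V(n,\{1,2\})+V(n,\{1,3\})-V(n,\{1,2,3\}),$$
because $b_1(n,\{1,2,3\})$ lies between the two sides. Values at a small sample size thus bound a broker's contribution at every larger one.

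### 5.2 A Monopoly Problem

A firm chooses $n\le N$ users and one of the nested sets $S_0\subset S_1\subset\dots\subseteq J$. Its profit is
$$n\overline W(n,S_k)+B(n)-cn-rk.$$
Here $B$ is arbitrary and includes the gain from learning from outcomes alone. The cost $r$ of covariates may reflect privacy regulation.

**Corollary 4.** *In every problem of Section 4, the largest optimal choices $n^*$ and $k^*$ are both nonincreasing in $c$ and in $r$.*

*Proof.* By (4.2), $n[\overline W(n,S_{k+1})-\overline W(n,S_k)]$ is nondecreasing in $n$. Profit is therefore supermodular in $(n,k)$. It also has increasing differences between $(n,k)$ and $(-c,-r)$. On a finite lattice, such an objective has a largest maximizer, which is nondecreasing in $(-c,-r)$ (Topkis, 1978). $\square$

When observations and covariates are substitutes, a restriction on profiling can push a firm to recruit more users. With revenue given by the cumulative logarithmic score, no prior produces this effect.

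## 6 Conclusion

Bayesian prediction imposes few restrictions on the value of data. Under quadratic loss, independent sources and a known mean imply a monotone division of value and nothing more on a finite range of sample sizes. Under logarithmic loss, users and covariates are complements along the learning path. Policy arguments that need other curvature properties require evidence about the particular prediction problem.

Our constructions show what is possible, and we do not claim that their priors are typical. Narrower classes of problems may obey further laws. In particular, we have not characterized Gaussian regressions with a fixed signal-to-noise ratio.

## Appendix

### A.1 Tools

A subset of a finite ordered set is *increasing* if it contains everything above each of its elements. Let $f\ge0$ be nondecreasing, with positive values $c_1<\dots<c_r$, and put $c_0=0$. Then
$$f=\sum_{l=1}^r(c_l-c_{l-1})\,\mathbf 1\{f\ge c_l\},\tag{A.1}$$
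and each set $\{f\ge c_l\}$ is increasing.

In the constructions below, all random draws are independent unless stated otherwise.

**Lemma 1 (Sharing).** *Let $K$ be uniform on a finite abelian group, and let $F$ be an increasing family of nonempty subsets of $J$. For each $A\in F$, draw $(K_{A,j})_{j\in A}$ uniformly among the tuples with sum $K$, and give the share $K_{A,j}$ to source $j$. The shares of $S$ determine $K$ if $S\in F$, and are independent of $K$ otherwise.*

*Proof.* If $S\in F$, add the shares indexed by $A=S$. Otherwise $S$ misses a member of every $A\in F$. Given $K$, its shares are then independent and uniform. $\square$

The next device makes a secret depend on the sample size as well. Let $K$ be a component of $\theta$ with values in a prime field $\mathbb F_q$. For $m\ge1$ and $A\subseteq J$, an *$(m,A)$-lock* on $K$ has three parts.

- The parameter $\theta$ includes a uniformly random polynomial $p$ of degree less than $m$ with $p(0)=K$.
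- Each source $j\in A$ records an additional uniform variable $u_{ij}\in\mathbb F_q$, called a *pad*.
- Individual $i$ draws a uniform nonzero *index* $\omega_i\in\mathbb F_q$ and produces the *message* $\big(\omega_i,\ p(\omega_i)+\sum_{j\in A}u_{ij}\big)$.

**Lemma 2 (Locks).** *Consider the messages of $n$ individuals together with their pads from sources in $S$. If $n\ge m$ and $A\subseteq S$, these determine $K$ unless two indices coincide, which has probability at most $n^2/q$. If $n<m$ or $A\not\subseteq S$, they are independent of $K$.*

*Proof.* In the first case, subtract the pads and interpolate $p$. If $A\not\subseteq S$, an unseen uniform pad masks each value of $p$. If $n<m$, use the fact that the values of $p$ at up to $m-1$ distinct nonzero points are jointly uniform given $K$. $\square$

**Lemma 3 (Locating a Coefficient).** *Let $Y\in\mathbb R^Q$ have independent unit-variance normal coordinates, one with mean $\mu>0$ and the others with mean zero. Suppose that $Q\to\infty$ and $\mu^2/(2\ln Q)\to\rho$. The probability that the shifted coordinate is the largest tends to $1$ if $\rho>1$, and to $0$ if $\rho<1$.*

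*Proof.* Divide by $\sqrt{2\ln Q}$. In probability, the shifted coordinate tends to $\sqrt\rho$ and the maximum of the others tends to $1$. $\square$

### A.2 Theorem 1: Necessity

Take a centered problem with independent sources, and let $f(\theta,x)=\mathbb E[y\mid\theta,x]$. Its Hoeffding decomposition is $f=\sum_{T\subseteq J}f_T$, where
$$f_T(\theta,x_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[f\mid\theta,x_{T'}].$$
Integrating $f_T$ over any one $x_j$ with $j\in T$ gives zero. Centering gives $f_\emptyset=0$.

The target's covariates are independent of $(\theta,D(n,S))$. Terms with $T\not\subseteq S$ therefore drop out of the prediction, and
$$\hat y=\sum_{\emptyset\ne T\subseteq S}g_T,\qquad g_T=\mathbb E[f_T(\theta,x_{0T})\mid D(n,S),x_{0T}].$$
Each $g_T$ averages $f_T$ over the posterior of $\theta$, so it also integrates to zero over any $x_{0j}$ with $j\in T$. For $T\ne T'$, integrating over a covariate in their symmetric difference shows that $\mathbb E[g_Tg_{T'}]=0$. Thus
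$$V(n,S)=\sum_{\emptyset\ne T\subseteq S}a_T(n,S),\qquad a_T(n,S)=\mathbb E[g_T^2].$$

A larger dataset contains a smaller one, so $a_T$ is nondecreasing in $(n,S)$ by Jensen's inequality. It follows that
$$b_j(n,S)=\sum_{T:\ j\in T\subseteq S}\frac{a_T(n,S)}{|T|}$$
is a monotone allocation.

This allocation restricts to any increasing list of sample sizes. Since $0\le b_j\le V$, the existence of a monotone allocation passes to limits of surfaces by compactness. Hence (b) and (c) each imply (a). Without independence, Jensen's inequality still shows that $V$ is nondecreasing.

### A.3 Theorem 1: Construction of the Gaussian Regression

Under (a), apply (A.1) to each $b_j$. This gives a finite sum
$$v=\sum_c\alpha_c\mathbf 1_{U_c},\qquad \alpha_c>0,\qquad\sum_c\alpha_c=v(N,J),\tag{A.2}$$
with increasing sets $U_c\subseteq\mathcal P$. If term $c$ comes from $b_j$, let its set of *holders* be $H_c=\{j\}$.

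If $v$ is only nondecreasing, apply (A.1) to $v$ itself and put $H_c=J$. In both cases,
$$(t,S)\in U_c\quad\Longrightarrow\quad S\cap H_c\ne\emptyset.\tag{A.3}$$
This subsection and the next treat both cases together. The sources will be independent whenever all the $H_c$ are singletons. We may assume $v\ne0$.

**Step 1: The prior.** Fix a small $\gamma>0$ and a large $\lambda$. Put
$$q_c^0=\big\lceil e^{\lambda\alpha_c(1+\gamma/2)/2}\big\rceil,\qquad q_c=\big\lceil e^{\lambda\alpha_c\gamma/2}\big\rceil.$$
For each $c$, draw a uniform *address*
$$M_c=(K_c^0,K_c^1,\dots,K_c^N)\in\mathbb Z_{q_c^0}\times(\mathbb Z_{q_c})^N.$$
Create a *main block* with one regressor for each possible address, recorded by the sources in $H_c$. Its coefficient is $\sqrt{\alpha_c}$ at $M_c$ and zero elsewhere.

For $t=1,\dots,N$, share the key $K_c^t$ by Lemma 1, using the family $\{S:(t,S)\in U_c\}$. For each share, create a *clue block* of $q_c$ regressors, recorded by the owner of that share. Its coefficient is $\sqrt{2\gamma\alpha_c}$ at the position equal to the share and zero elsewhere.

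This defines a prior on $\beta$ with finite support. The coefficient vector of each block has a nonrandom norm. The squared norms of all clue blocks sum to at most
$$\eta=2\gamma NZ2^Z\,v(N,J).$$

**Step 2: Direct observation of coefficients.** Let $R$ be the set of regressors recorded by $S$, and put $\tau_t=\lambda(1+t\gamma)$. Suppose first that the decision-maker observes
$$Y=\sqrt{\tau_t}\,\beta_R+\xi,$$
with $\xi$ standard normal. Define
$$V^\circ(t,S)=\mathbb E\big\|\mathbb E[\beta_R\mid Y]\big\|^2.$$
This is a sum of nonnegative contributions from the recorded blocks, and the clue blocks contribute at most $\eta$. We show that main block $c$ contributes $\alpha_c\mathbf 1_{U_c}(t,S)+o(1)$ as $\lambda\to\infty$. By (A.3), it suffices to consider main blocks that $S$ records.

Let $h$ be the number of $t'\in\{1,\dots,N\}$ with $(t',S)\notin U_c$. Since $U_c$ is increasing, $(t,S)\in U_c$ if and only if $t>h$. By Lemma 1, given the shares of $S$, the address $M_c$ is uniform on a set of $Q=q_c^0(q_c)^h$ *candidates*. The true coordinate has mean $\mu=\sqrt{\tau_t\alpha_c}$, and
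$$\frac{\mu^2}{2\ln Q}\longrightarrow\frac{1+t\gamma}{1+(h+\frac12)\gamma}.\tag{A.4}$$
This limit exceeds $1$ if $(t,S)\in U_c$ and is below $1$ otherwise.

*Suppose that $(t,S)\in U_c$.* For every clue block, the ratio in Lemma 3 tends to $2(1+t\gamma)>1$. Taking the largest coordinate in each recorded clue block therefore recovers all the shares of $S$ with probability tending to one. Here we use that the number of blocks does not depend on $\lambda$.

By (A.4), the largest candidate coordinate is $M_c$ with probability tending to one. The resulting estimator of the main block has squared error at most $2\alpha_c$ when it is wrong. The posterior mean does at least as well, so the contribution tends to $\alpha_c$.

*Suppose that $(t,S)\notin U_c$.* Reveal all the shares of $S$, which can only raise the contribution. The other blocks then carry no further information about $M_c$. Its posterior is $\pi_a\propto e^{\mu Y_a}$ on the candidates. The contribution is therefore at most
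$$\alpha_c\,\mathbb E\sum_a\pi_a^2\le\alpha_c\,\mathbb E\max_a\pi_a.$$
The last expectation is the probability that the largest candidate coordinate is the true one. It tends to zero by (A.4) and Lemma 3.

By (A.2), we can thus choose $\gamma$ and then $\lambda$ so that $|V^\circ-v|\le\varepsilon/2$ on $\mathcal P$. The prior is now fixed.

**Step 3: The regression.** Let $\sigma\to\infty$, and set
$$n_0=\lceil\lambda\sigma^2\rceil,\qquad d=\lceil\lambda\gamma\sigma^2\rceil,\qquad n=n_0+td.$$
Then $n/\sigma^2\to\tau_t$.

Let $X$ be the $n\times|R|$ matrix of recorded regressors. Because $R$ is a union of blocks, $\tilde\sigma^2=\sigma^2+\|\beta_{R^c}\|^2$ is nonrandom. The vector of outcomes is therefore $y=X\beta_R+\tilde e$, where $\tilde e\sim\mathcal N(0,\tilde\sigma^2I_n)$ is independent of $(\beta,X)$.

Put $G=X'X/\tilde\sigma^2$ and $T=X'y/\tilde\sigma^2$. The posterior probability of a support point $b$ is proportional to its prior probability times
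$$\exp\big(b_R'T-\tfrac12b_R'Gb_R\big).$$
Since the support is finite, the posterior mean is a bounded continuous function of $(G,T)$. This function does not depend on $\sigma$.

Given $(\beta,X)$, we have $T\sim\mathcal N(G\beta_R,G)$. By the law of large numbers, $G\to\tau_tI$ in probability. Hence $(G,T)$ converges in distribution to $(\tau_tI,\sqrt{\tau_t}\,Y)$. At this limit, the formula above gives the posterior of Step 2.

The target's regressors are standard normal and independent of the data, so
$$V(n,S)=\mathbb E\big\|\mathbb E[\beta_R\mid D(n,S)]\big\|^2\longrightarrow V^\circ(t,S).$$
As $\mathcal P$ is finite, a large enough $\sigma$ gives (c).

### A.4 Theorem 1: Consecutive Sample Sizes

Start again from (A.2). Fix an integer $L$ and a prime $q\ge2^L$. For each $c$:

- draw $\beta_c$ uniformly from $\{-1,1\}^L$, and encode it as an element of $\mathbb F_q$;
- let the sources in $H_c$ record a vector $\zeta_{ic}$, uniform on the $2L$ signed coordinate vectors of $\mathbb R^L$;
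- put a separate $(m,A)$-lock on $\beta_c$ for each $(m,A)\in U_c$.

Encode the finite list of individual $i$'s messages injectively as a number $\iota_i\in(0,1]$. With an independent fair sign $\nu_i$, set
$$y_i=\sum_c\sqrt{\alpha_c}\,\beta_c'\zeta_{ic}+\kappa\,\nu_i\iota_i.$$
The sum over $c$ takes finitely many values. Choose $\kappa>0$ below half the smallest gap between them, so that $y_i$ reveals the messages.

The problem is centered. The target's last term has conditional mean zero, and its vectors $\zeta_{0c}$ are independent with mean zero and covariance $I/L$. Hence
$$V(n,S)=\sum_{c:\ S\cap H_c\ne\emptyset}\frac{\alpha_c}{L}\,\mathbb E\big\|\mathbb E[\beta_c\mid D(n,S)]\big\|^2.$$

If $(n,S)\in U_c$, term $c$ is present by (A.3). The $(n,S)$-lock reveals $\beta_c$ with probability at least $1-N^2/q$. The term therefore lies between $\alpha_c(1-N^2/q)$ and $\alpha_c$.

If $(n,S)\notin U_c$, every $(m,A)\in U_c$ has $m>n$ or $A\not\subseteq S$. The locks are independent given $\beta_c$, so by Lemma 2 their messages and observed pads are jointly independent of $\beta_c$. Now reveal all the $\zeta_{ic}$ and $\beta_c'\zeta_{ic}$ for $i\le n$, the signs, and everything belonging to other terms. This information includes the dataset. It determines at most $n$ coordinates of $\beta_c$ and leaves the others uniform. Term $c$ is therefore at most $\alpha_cN/L$.

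Taking $L$ and then $q$ large gives (b). This completes the proof of Theorem 1. $\square$

### A.5 Theorem 2: Necessity

Fix $S\subseteq S'$ and write $\xi_i=x_{i,S'\setminus S}$. For $0\le r<n$, define
$$g(n,r)=I\big(\xi_1;\ y_{1:n},\,x_{2:n,S},\,\xi_{2:r+1}\ \big|\ x_{1S}\big).$$
This is nonnegative. It is nondecreasing in $n$ and in $r$, since raising either adds observed variables.

By (4.1) and the chain rule,
$$n\big[\overline W(n,S')-\overline W(n,S)\big]=\sum_{r=0}^{n-1}I\big(\xi_{r+1};y_{1:n}\mid x_{1:n,S},\xi_{1:r}\big)=\sum_{r=0}^{n-1}g(n,r).$$
For the last equality, exchange individuals $1$ and $r+1$, and use that $x_1$ is independent of the other individuals' covariates.

Monotonicity of $g$, first in $n$ and then in $r$, gives
$$\frac1n\sum_{r=0}^{n-1}g(n,r)\le\frac1n\sum_{r=0}^{n-1}g(n+1,r)\le\frac1{n+1}\sum_{r=0}^{n}g(n+1,r).$$
This proves (4.2).

With independent sources and $j\notin S$,
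$$n\big[\overline W(n,S\cup j)-\overline W(n,S)\big]=I(x_{1:n,j};\,y_{1:n},x_{1:n,S}),$$
which is nondecreasing in $S$. All these inequalities pass to limits.

### A.6 Theorem 2: Sufficiency

We first reduce the problem to one without learning.

**Lemma 4 (Delayed Disclosure).** *Let $(x,s^1,\dots,s^N)$ be finite-valued random variables, with $x=(x_1,\dots,x_Z)$. The surface*
$$(n,S)\mapsto I(s^1,\dots,s^n;\,x_S)\tag{A.5}$$
*is attainable by problems whose covariates are distributed as $x$.*

*Proof.* Encode the signals $s^r$ in a finite cyclic group $\mathbb G$, and give each individual an independent copy of $(x,s^1,\dots,s^N)$. Let $\theta$ contain uniformly random tables
$$T^1,\dots,T^N:\{1,\dots,L\}\to\mathbb G.$$
Put an $(r,\emptyset)$-lock on $T^r$, using a prime $q\ge|\mathbb G|^L$. Individual $i$ draws a uniform label $\ell_i\in\{1,\dots,L\}$. Her outcome consists of $\ell_i$, the $N$ messages, and the masked signals $s_i^r+T^r(\ell_i)$ for $r=1,\dots,N$.

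Fix $n\le N$, and let $\Omega$ list the labels and lock indices of the first $n$ individuals. It is part of their outcomes and is independent of $\theta$, the covariates and the signals. Hence
$$n\overline W(n,S)=I(y_{1:n};x_{1:n,S}\mid\Omega).$$
Given $\Omega$, the outcomes are a function of the signals and of $\theta$, and $\theta$ is independent of the signals and covariates. For each value of $\Omega$, the information therefore lies in $[0,nN\ln|\mathbb G|]$.

With probability at least $1-N^2/L-N^3/q$, the labels are distinct and so are the indices within each lock. Fix such a value of $\Omega$. The messages determine $T^1,\dots,T^n$ and are independent of the other tables. The masked signals with $r>n$ are therefore jointly uniform and independent of the covariates, signals and messages.

The outcomes are thus equivalent to $(s_i^1,\dots,s_i^n)_{i\le n}$ together with variables independent of all signals and covariates. The information equals $nI(s^1,\dots,s^n;x_S)$. Now take $L$ and then $q$ large. $\square$

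Surfaces of the form (A.5) form a convex cone. To add two of them, concatenate independent copies. To multiply one by $a\in[0,1]$, replace all the signals by a new blank symbol on an independent event of probability $1-a$. Both operations preserve independence of the sources.

**Part (i).** Put $w(0,\cdot)=0$. By (4.2), each increment $w(r,\cdot)-w(r-1,\cdot)$ is a nondecreasing set function that vanishes at $\emptyset$. By (A.1), $w$ is a nonnegative combination of surfaces
$$\mathbf 1\{n\ge r\}\,\mathbf 1\{S\in F\},$$
with $F$ an increasing family of nonempty sets.

Let $s^r$ be a fair bit, shared according to $F$ by Lemma 1. Let $x_j$ consist of the shares of source $j$, and let the other signals be constant. Then (A.5) is $\ln2$ times the required surface. The cone property and Lemma 4 give the result.

**Part (ii).** Apply (A.1) to $w(n,k)-w(n,k-1)$. It suffices to treat the case in which this increment is the indicator of an increasing set $U\subseteq\{1,\dots,N\}\times\{1,\dots,Z\}$.

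Let $m(n)=\#\{k:(n,k)\in U\}$, which is nondecreasing in $n$. Then
$$w(n,k)=\max\{0,\ k+m(n)-Z\}.$$
Take a prime $p>Z$ and independent uniform covariates $x_j\in\mathbb F_p$. Let
$$s^n=\Big(\sum_{j=1}^Z j^{\,r}x_j\Big)_{r=0}^{m(n)-1}.$$
This signal determines all the earlier ones.

Its coefficient matrix is a Vandermonde matrix, so any $l$ of its columns have rank $\min\{l,m(n)\}$. Writing $H$ for entropy, for $|S|=k$ we obtain
$$I(s^n;x_S)=H(s^n)-H(s^n\mid x_S)=\big[m(n)-\min\{Z-k,m(n)\}\big]\ln p=w(n,k)\ln p.$$
The cone property and Lemma 4 complete the proof of Theorem 2. $\square$

### A.7 Proof of Proposition 1

Let $\Gamma$ be the closure of the set of entropy functions $S\mapsto H(u_S)$ of $Z$ finite-valued random variables. For a set function $g$ with $g(\emptyset)=0$, define
$$g^{\mathrm{ti}}(S)=g(S)-\sum_{j\in S}\big[g(J)-g(J\setminus j)\big].$$
We use three published results.

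- $\Gamma$ is a convex cone (Zhang and Yeung, 1997).
- $\Gamma$ is not polyhedral for $Z\ge4$ (Matúš, 2007).
- If $g\in\Gamma$, then $g^{\mathrm{ti}}\in\Gamma$ (Matúš and Csirmaz, 2016).

Let $\Lambda$ be the space of additive set functions. The map $g\mapsto g^{\mathrm{ti}}$ is linear and vanishes on $\Lambda$, and $g-g^{\mathrm{ti}}\in\Lambda$. Hence $\Gamma+\Lambda=\{g:g^{\mathrm{ti}}\in\Gamma\}$, which is closed. Since $\Gamma$ contains the nonnegative additive functions,
$$\Gamma=\{g\in\Gamma+\Lambda:\ g(J)\ge g(J\setminus j)\text{ for all }j\}.$$
It follows that $\Gamma+\Lambda$ is not polyhedral.

Let $\mathcal K$ be the set of functions $w(1,\cdot)$, where $w$ is attainable with independent sources. We claim that the closure of $\Lambda-\mathcal K$ is $\Gamma+\Lambda$.

For finite-valued variables,
$$I(y;x_S)=\sum_{j\in S}H(x_j)-H(x_S\mid y),$$
and $S\mapsto H(x_S\mid y)$ is an average of entropy functions. For general variables, mutual information is the limit of its values under refining finite quantizations of $y$ and of each $x_j$. Since $\Gamma+\Lambda$ is closed, $\Lambda-\mathcal K\subseteq\Gamma+\Lambda$.

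Conversely, take any $u_1,\dots,u_Z$ with values in a finite cyclic group $\mathbb G$. Let $y=(y^1,\dots,y^Z)$ be uniform on $\mathbb G^Z$ and independent of them, and put $x_j=u_j+y^j$. The $x_j$ are independent, and
$$H(u_S)=|S|\ln|\mathbb G|-I(y;x_S).$$
Every entropy function therefore lies in $\Lambda-\mathcal K$, which proves the claim.

If the attainable surfaces formed a polyhedron, so would their projection $\mathcal K$, and so would $\Lambda-\mathcal K$. The latter would then be closed and equal to $\Gamma+\Lambda$, a contradiction. $\square$
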